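# The Optimal Competitive Ratio for Decentralized Bandit Optimization on Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ players who act consecutively on a directed acyclic graph, observe the actions of their parents, and share one bandit reward chosen by an adaptive adversary. Earlier regret bounds for this game assume that the reward decomposes over disjoint cliques. We allow arbitrary rewards and determine, for every graph and all action sets, the largest fraction of the best joint action's reward that the players can secure up to a sublinear term. A lower bound and a decentralized algorithm give exactly the same fraction, which has an entropy formula. With $A$ actions per player, a clique of size $\omega$ secures $A^{\omega-n}$. This is optimal for perfect graphs, but triangle-free graphs can match arbitrarily large cliques up to a factor independent of $A$. Among all acyclically oriented cycles, exactly one beats its largest clique by a power of $A$: a pentagon, with ratio of order $A^{-5/2}$.

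## 1 Introduction

Decentralized online learning concerns players who pursue a goal while each sees only part of what the others do. Östman et al. (2023) describe this asymmetry by a directed acyclic graph (DAG). Each player acts after observing its parents, and all players receive the same adversarial bandit reward. They state $\mathcal O(\sqrt T)$ bounds on the joint pseudo-regret when the reward is a weighted sum of terms on disjoint cliques.[^1] Thus, players whose actions interact must all be adjacent. We ask how much can be guaranteed without this restriction.

Related positive results restrict either the rewards or the graph. Chang et al. (2021) and Kao et al. (2022) treat stochastic rewards, and Hou (2024) treats adversarial rewards on a decision tree. For players who collide on shared arms, Bubeck et al. (2020, Prop. 1) show that an adaptive adversary forces linear regret when there is no shared randomness. When regret is linear, the natural benchmark is a fraction $\alpha$ of the best reward, as in the $\alpha$-regret of Kakade et al. (2009).

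The closest quantitative result comes from one-shot team games (von Stengel & Koller, 1997). Basilico et al. (2017) prove that $n$ teammates who move simultaneously, with $A$ actions each, lose a factor of exactly $A^{n-1}$ in the worst case by not correlating their actions. This *price of uncorrelation* corresponds to a graph without edges and to known payoffs. Our players must also learn, and they learn from different observations. We show that this can cost a further power of $A$.

Two quantities from information theory enter the answer. One is the maximal information divergence from a statistical model (Ay, 2002; Montúfar et al., 2013). The other is the broadcast rate in index coding (Bar-Yossef et al., 2011; Blasiak et al., 2013), whose standard constructions supply some of our adversaries.

**Contributions:** We determine the optimal ratio $\alpha(\mathcal G)$ for every DAG $\mathcal G$ (Theorems 3.1 and 3.2). We show that it can be computed to any accuracy and give an entropy formula for it (Theorem 3.3). If past joint actions are made public, the ratio becomes $2^{-D(\mathcal G)}$, where $D(\mathcal G)$ is the maximal divergence from the Bayesian networks on $\mathcal G$. Keeping them private costs at most a polylogarithmic factor in the action-set sizes when $\mathcal G$ has a spanning directed path (Theorem 3.4), but can cost a polynomial factor otherwise (Theorem 4.2). Finally, we evaluate the ratio for perfect graphs and, up to constants, for all cycles, and we show that the clique number does not control it in general (Section 4).

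[^1]: We do not use these bounds. The proof of their Theorem 3.2 groups rounds by a maximizing action of the leader, whereas the follower's guarantee applies to rounds grouped by the action actually played.

## 2 Problem formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a DAG whose players $\mathcal V=[n]$ are numbered in topological order. Let $\mathcal E_i$ be the set of parents of $i$, and let $\mathcal S_i$ consist of $i$ and all its ancestors. Player $i$ has an action set $\mathcal A_i$ of size $A_i\ge2$. Put $\mathcal A_{\mathcal B}=\prod_{i\in\mathcal B}\mathcal A_i$ and $K=|\mathcal A_{\mathcal V}|$.

We write $u$ and $u_i$ for the uniform distributions on $\mathcal A_{\mathcal V}$ and $\mathcal A_i$, $\delta_a$ for a point mass, and $\nu_{\mathcal B}$ for the marginal of $\nu$ on $\mathcal A_{\mathcal B}$. Conditional distributions given null events are taken to be uniform. Entropies and $\log$ are in base 2.

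In each round $t\in[T]$:

1. The adversary chooses $r_t:\mathcal A_{\mathcal V}\to[0,1]$. It knows the strategies and the earlier joint actions, and it may randomize.
2. Each player $i$ observes the actions of its parents and chooses $a_i(t)$.
3. All players observe $r_t(\mathbf a(t))$.

The players know $\mathcal G$, the action sets and $T$. They may agree on strategies in advance, and they randomize independently. Their *joint $\alpha$-pseudo-regret* is

$$
R_\alpha(T)=\alpha\max_{\mathbf a}\mathbb E\sum_{t=1}^T r_t(\mathbf a)-\mathbb E\sum_{t=1}^T r_t(\mathbf a(t)).
$$

The case $\alpha=1$ is the joint pseudo-regret of Östman et al. (2023). A ratio $\alpha$ is *achievable* if some strategies, which may depend on $T$, guarantee $R_\alpha(T)\le o(T)$ uniformly over adversaries.

The optimal ratio is the value of a one-shot problem. A *local rule* $Q$ assigns to each distribution $\nu$ on $\mathcal A_{\mathcal V}$ and each player $i$ a conditional distribution $Q_i^\nu(a_i\mid\mathbf a_{\mathcal E_i})$ that depends on $\nu$ only through $\nu_{\mathcal S_i}$. Write $Q^\nu(\mathbf a)=\prod_iQ_i^\nu(a_i\mid\mathbf a_{\mathcal E_i})$ and define

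$$
\alpha(\mathcal G)=\max\{\alpha:\text{some local rule has }Q^\nu(\mathbf a)\ge\alpha\,\nu(\mathbf a)\text{ for all }\nu,\mathbf a\}.\tag{1}
$$

The maximum exists because the rules form a compact set in the product topology and the constraints are closed. Clearly $1/K\le\alpha(\mathcal G)\le1$.

For comparison, we also consider *public monitoring*, in which $\mathbf a(t)$ is shown to everyone after round $t$. Theorems 3.1–3.3 and their proofs apply to that game with every $\mathcal S_i$ replaced by $\mathcal V$.

## 3 Analysis of the competitive ratio

We first explain informally why (1) is relevant. Suppose the players follow $Q^\nu$ and update $\nu$ by the reinforcement rule of Cross (1973),

$$
\nu\leftarrow\nu+\eta\,r_t(\mathbf a(t))\,(\delta_{\mathbf a(t)}-\nu).
$$

To first order in $\eta$, the drift of $\ln\nu(\mathbf a)$ is at least $\eta\,[\alpha r_t(\mathbf a)-\mathbb E\,r_t(\mathbf a(t))]$. Since $\ln\nu(\mathbf a)\le0$, the $\alpha$-regret cannot keep growing. This is the Prod argument (Cesa-Bianchi et al., 2007; see Zimmert & Marinov, 2024, for bandit versions). Moreover, the update is linear. Hence player $i$ can maintain $\nu_{\mathcal S_i}$ from the actions of its ancestors, even if nobody knows $\nu$.

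The actions of distant ancestors are not observed, so the players relay a sample of them. For an integer $\ell$, let $L=\sum_j\lceil\log(\ell A_j)\rceil$. Take the largest $\ell$ with $\ell^{2n+2}(\ell+L)\le T$, and put $\varepsilon=8\sqrt{\ln\ell}/\ell$. We may assume that $T$ is large enough that $\ell\ge4$ and $\varepsilon K\le1$.

There are $\ell^2$ blocks, each consisting of $\ell^{2n}$ frames. A frame has $\ell$ *play rounds* followed by $L$ *relay rounds*. Leftover rounds are played arbitrarily.

After the play rounds of a frame, each player $j$ picks one of them, $\tau_j$, uniformly at random. It sends $(\tau_j,a_j(\tau_j))$ to its descendants, one bit per relay round. To do so, $j$ encodes the bit in its action, and each descendant copies the bit from a designated parent that is $j$ or a descendant of $j$. For each play round $t$, define

$$
\rho_t=\frac{\lceil\ell\,r_t(\mathbf a(t))\rceil}{\ell},\qquad
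d_{j,t}=u_j+\ell\,\mathbf 1\{\tau_j=t\}\,(\delta_{a_j(t)}-u_j).
$$

The rounding ensures that only finitely many states occur, so no regularity of $Q$ is needed. Let $\bar\rho_b$ and $\hat m_b$ be the averages of $\rho_t$ and of $\rho_t\bigotimes_jd_{j,t}$ over the play rounds of block $b$. Set $\nu_1=u$ and

$$
\nu_{b+1}=\nu_b+\frac1\ell\Big(\hat m_b+\varepsilon Ku-(\bar\rho_b+\varepsilon K)\,\nu_b\Big).\tag{2}
$$

The entries of each $d_{j,t}$ sum to one, and hence so do those of $\nu_b$. For the same reason, the marginal of (2) on $\mathcal S_i$ involves only the vectors $d_{j,t}$ with $j\in\mathcal S_i$, which player $i$ knows.

> **Algorithm 1** Learning algorithm of player $i$
>
> **Input:** a local rule $Q$ attaining (1).
>
> Store the uniform distribution on $\mathcal A_{\mathcal S_i}$. In each block:
>
> 1. In every play round, observe the parents and draw an action from $Q_i$, evaluated at the stored vector. Play uniformly if that vector has a negative entry.
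> 2. In every frame, draw $\tau_i$ and take part in the relay.
> 3. At the end of the block, update the stored vector by the marginal of (2) on $\mathcal S_i$.

**Theorem 3.1 (Achievability).** *Against every adversary, Algorithm 1 satisfies*

$$
R_{\alpha(\mathcal G)}(T)\le\mathcal O\big(T^{1-1/(2n+3)}\log T\big),
$$

*with a constant depending only on $n$ and $K$.*

*Proof.* Write $\alpha=\alpha(\mathcal G)$. Let $q_b$ be the distribution of the joint action in the play rounds of block $b$. It is determined when the block starts. Let $\bar r_b(\mathbf a)$ be the average of $r_t(\mathbf a)$ over these rounds.

Fix $b$ and $\mathbf a$. For each frame of the block, consider the following sum over its play rounds:

$$
Y=\sum_t\Big(\rho_t\prod_jd_{j,t}(a_j)-q_b(\mathbf a)\,r_t(\mathbf a)\Big).
$$

Averaging over the independent indices $\tau_j$ turns the product into $\mathbf 1\{\mathbf a(t)=\mathbf a\}$. Also, $\rho_t\ge r_t(\mathbf a(t))$, and $\mathbf a(t)$ has distribution $q_b$ given the past and $r_t$. Hence $Y$ has nonnegative mean given the history before the frame.

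We have $|d_{j,t}(a_j)|\le\ell$ if $\tau_j=t$, and $|d_{j,t}(a_j)|\le1$ otherwise. Let $c_t$ be the number of players with $\tau_j=t$. Since $\sum_tc_t=n$,

$$
|Y|\le\sum_t\ell^{c_t}+\ell\le\ell^n+2\ell\le3\ell^n.
$$

By Azuma's inequality over the $\ell^{2n}$ frames, the bound

$$
\hat m_b(\mathbf a)+\varepsilon\ge q_b(\mathbf a)\,\bar r_b(\mathbf a)\tag{3}
$$

fails with probability at most $\exp(-\varepsilon^2\ell^2/18)\le\ell^{-3}$. Thus (3) holds for all $b$ and $\mathbf a$ with probability at least $1-K/\ell$.

Assume this event. If $\nu_b$ is positive, then $q_b=Q^{\nu_b}\ge\alpha\nu_b$, and (2) and (3) give

$$
\nu_{b+1}(\mathbf a)\ge\nu_b(\mathbf a)\Big(1+\frac{y_b(\mathbf a)}\ell\Big),\qquad
y_b(\mathbf a)=\alpha\bar r_b(\mathbf a)-\bar\rho_b-\varepsilon K\in[-2,1].
$$

By induction, every $\nu_b$ is a positive probability vector. Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we obtain

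$$
\ln K\ge\ln\frac{\nu_{\ell^2+1}(\mathbf a)}{\nu_1(\mathbf a)}\ge\frac1\ell\sum_by_b(\mathbf a)-4.
$$

Since $\rho_t\le r_t(\mathbf a(t))+1/\ell$, the average of $\alpha r_t(\mathbf a)-r_t(\mathbf a(t))$ over all play rounds is at most $(\ln K+5)/\ell+\varepsilon K$.

By the maximality of $\ell$, the number of other rounds is $T-\ell^{2n+3}=\mathcal O(T\log\ell/\ell)$. The failure of (3) contributes at most $TK/\ell$. The result follows from $\ell=\Theta(T^{1/(2n+3)})$. ∎

Next, we show that no strategy achieves a larger ratio. The adversary hides a distribution $\nu$ and rewards each joint action roughly in proportion to $\nu$ divided by the probability that it is played. Rewarded actions then look like samples from $\nu$, whatever the players do. In particular, the players cannot signal through the reward.

**Theorem 3.2 (Lower bound).** *For every $\alpha>\alpha(\mathcal G)$ there is $c>0$ such that, for every $T$ and all strategies, some adversary with rewards in $\{0,1\}$ forces $R_\alpha(T)\ge cT$.*

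*Proof.* Choose $\alpha_0\in(\alpha(\mathcal G),\alpha)$ and $\gamma>0$ such that $\Gamma=\prod_i(1+\gamma A_i)<\alpha/\alpha_0$. Put $\mu=(\gamma/(1+\gamma))^n$.

With binary rewards, the game is finite and each player has perfect recall. By Kuhn's theorem (Kuhn, 1953), we may therefore assume that player $i$ draws its action with fresh randomness from a conditional distribution $q_{i,t}(\cdot\mid\mathbf a_{\mathcal E_i})$. This distribution is determined by the past rewards and the past actions of $i$ and its parents.

For a distribution $\nu$, define

$$
h_t(\mathbf a)=\sum_{\mathbf x}\nu(\mathbf x)\prod_i\frac{\mathbf 1\{a_i=x_i\}+\gamma}{q_{i,t}(x_i\mid\mathbf a_{\mathcal E_i})+\gamma}\le\frac1\mu.\tag{4}
$$

The adversary indexed by $\nu$ draws a fresh uniform $\xi_t\in[0,1]$ and sets $r_t(\mathbf a)=\mathbf 1\{\xi_t\le\mu h_t(\mathbf a)\}$. Let $\mathbb E_\nu$ denote expectation against this adversary.

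*What the players observe.* For fixed $x_i$ and $\mathbf a_{\mathcal E_i}$, the numbers

$$
W_{i,t}(a_i\mid x_i,\mathbf a_{\mathcal E_i})=q_{i,t}(a_i\mid\mathbf a_{\mathcal E_i})\,\frac{\mathbf 1\{a_i=x_i\}+\gamma}{q_{i,t}(x_i\mid\mathbf a_{\mathcal E_i})+\gamma}
$$

sum to one over $a_i$. Given the past, the probability that $\mathbf a$ is played and rewarded is $\mu\sum_{\mathbf x}\nu(\mathbf x)\prod_iW_{i,t}$.

Let $\mathcal S$ be a set that contains the parents of all its members. Summing out the actions outside $\mathcal S$ in decreasing order of index gives

$$
\Pr\big[\mathbf a_{\mathcal S}(t)=\mathbf a_{\mathcal S},\ r_t(\mathbf a(t))=1\mid\text{past}\big]
=\mu\sum_{\mathbf x_{\mathcal S}}\nu_{\mathcal S}(\mathbf x_{\mathcal S})\prod_{j\in\mathcal S}W_{j,t}(a_j\mid x_j,\mathbf a_{\mathcal E_j}).\tag{5}
$$

Likewise, $\Pr[\mathbf a_{\mathcal S}(t)=\mathbf a_{\mathcal S}\mid\text{past}]=\prod_{j\in\mathcal S}q_{j,t}(a_j\mid\mathbf a_{\mathcal E_j})$. Both expressions depend only on $\nu_{\mathcal S}$, the past rewards, and the past actions in $\mathcal S$. By induction on $t$, the joint distribution of the observed rewards and the actions in $\mathcal S$ depends on $\nu$ only through $\nu_{\mathcal S}$.

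Taking $\mathcal S=\mathcal S_i$ shows that

$$
Q_i^\nu=\frac{\gamma+\frac1T\sum_t\mathbb E_\nu\,q_{i,t}}{1+\gamma A_i}
$$

is a local rule. Taking $\mathcal S=\emptyset$ in (5) shows that the players earn exactly $\mu T$ in expectation.

*What a fixed action earns.* Since $\alpha_0>\alpha(\mathcal G)$, there are $\nu$ and $\mathbf a$ with $Q^\nu(\mathbf a)<\alpha_0\nu(\mathbf a)$. Keep only the term $\mathbf x=\mathbf a$ in (4), and apply Jensen's inequality to the convex function $\mathbf y\mapsto\prod_i(y_i+\gamma)^{-1}$. This gives

$$
\frac1T\sum_t\mathbb E_\nu\,r_t(\mathbf a)\ge\frac{\mu\,\nu(\mathbf a)}{\Gamma\,Q^\nu(\mathbf a)}\ge\frac{\mu}{\Gamma\alpha_0}.
$$

The claim holds with $c=\mu\,(\alpha/(\Gamma\alpha_0)-1)$. ∎

Hence $\alpha(\mathcal G)$ is exactly the largest achievable ratio. To evaluate it, let $\alpha_N$ be the value of (1) when the entries of $\nu$ are restricted to multiples of $1/N$. After taking logarithms, this is a finite convex program.

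**Theorem 3.3 (Finite approximation and entropy formula).** *For $N>nK$, we have $(1-nK/N)\,\alpha_N\le\alpha(\mathcal G)\le\alpha_N$. Moreover,*

$$
\log\frac1{\alpha(\mathcal G)}=\sup\Big\{\sum_iH(X_i\mid X_{\mathcal E_i},\boldsymbol\nu_{\mathcal S_i})+\mathbb E\log\boldsymbol\nu(X)\Big\}.\tag{6}
$$

*The supremum is over finitely supported random pairs $(\boldsymbol\nu,X)$, consisting of a distribution and a joint action, with $\boldsymbol\nu(X)>0$.*

*Proof.* The inequality $\alpha(\mathcal G)\le\alpha_N$ is immediate. Let $Q$ attain $\alpha_N$, and put $\theta=nK/N$. Given any $\nu$, let $\hat\nu$ be the empirical distribution of $N$ independent draws from $p=(1-\theta)\nu+\theta u$. The distribution of $\hat\nu_{\mathcal S_i}$ depends only on $\nu_{\mathcal S_i}$, so $\tilde Q_i^\nu=\mathbb E\,Q_i^{\hat\nu}$ is a local rule.

The variable $Y=\hat\nu(\mathbf a)$ has mean $p(\mathbf a)$ and second moment at most $p(\mathbf a)^2+p(\mathbf a)/N$. Two applications of Hölder's inequality, followed by Bernoulli's inequality, give

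$$
\tilde Q^\nu(\mathbf a)\ge\alpha_N\big(\mathbb E\,Y^{1/n}\big)^n
\ge\alpha_N\frac{(\mathbb EY)^{2n-1}}{(\mathbb EY^2)^{n-1}}
\ge\alpha_N\Big(p(\mathbf a)-\frac nN\Big)=\alpha_N(1-\theta)\,\nu(\mathbf a).
$$

This proves the first claim.

Next, $\log(1/\alpha_N)=\inf_Q\max_P\mathbb E_P[\log\boldsymbol\nu(X)-\log Q^{\boldsymbol\nu}(X)]$. Here $Q$ ranges over positive local rules, and $P$ ranges over distributions of pairs with $\boldsymbol\nu$ on the grid and $\boldsymbol\nu(X)>0$. The objective is convex in $Q$ and linear in $P$, and $P$ lies in a compact simplex. The minimax theorem therefore lets us exchange the two operations.

For every finitely supported $P$, Gibbs' inequality shows that the infimum over $Q$ equals the expression in (6). So the supremum in (6) is at least $\log(1/\alpha_N)$, which tends to $\log(1/\alpha(\mathcal G))$. Applying Gibbs' inequality to a rule attaining (1) gives the reverse bound. ∎

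Formula (6) reflects both what the players can correlate and what they can learn. To separate the two effects, define

$$
D(\mathcal G)=\max_X\Big\{\sum_iH(X_i\mid X_{\mathcal E_i})-H(X)\Big\},
$$

where $X$ ranges over random joint actions. The expression in braces is the Kullback–Leibler divergence from the distribution of $X$ to the nearest Bayesian network on $\mathcal G$.

We use the conditional strong functional representation lemma (Li & El Gamal, 2018, Theorem 1 and Eq. (2)). For finite random variables $(X,Y,W)$, it provides a representation $Y=g(X,W,U)$ in which $U$ is independent of $(X,W)$ and

$$
I(X;U\mid Y,W)\le\log\big(I(X;Y\mid W)+1\big)+4.
$$

**Theorem 3.4 (Maximal divergence).** *Under public monitoring, the optimal ratio is $2^{-D(\mathcal G)}$. In particular, $\alpha(\mathcal G)\le2^{-D(\mathcal G)}$. If $\mathcal G$ contains the path $1\to2\to\dots\to n$, then*

$$
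\alpha(\mathcal G)\ge2^{-D(\mathcal G)}\big(16\log(2K)\big)^{-n(n-1)/2}.
$$

*Proof.* Suppose first that every $\mathcal S_i$ is $\mathcal V$. Since $\mathbb E\log\boldsymbol\nu(X)\le-H(X\mid\boldsymbol\nu)$, conditioning on $\boldsymbol\nu$ bounds (6) by $D(\mathcal G)$. Equality holds when $X$ attains $D(\mathcal G)$ and $\boldsymbol\nu$ is constant and equal to the distribution of $X$.

Now suppose that $\mathcal S_i=[i]$ for all $i$. Fix a pair in (6), put $Z_i=\boldsymbol\nu_{[i]}$, and let $Z_0$ be constant. The variable $Z_i$ determines both $Z_{i-1}$ and the conditional distribution $\boldsymbol\nu(x_i\mid x_{<i})$. By Gibbs' inequality, the objective in (6) is at most

$$
\sum_i\big[H(X_i\mid X_{\mathcal E_i},Z_i)-H(X_i\mid X_{<i},Z_i)\big].\tag{7}
$$

Generate $Z_1,X_1,\dots,Z_n,X_n$ in this order, preserving their joint distribution, as follows. Use the lemma to set $Z_i=g_i(X_{<i},Z_{i-1},U_i)$, with $U_i$ independent of everything earlier. Then draw $X_i$ given $(X_{<i},Z_i)$ with fresh randomness. With $\kappa=\log(16\log(2K))$, the lemma gives $I(X_{<i};U_i\mid Z_i)\le\kappa$.

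Put $J_i=I(X_{\le i};U_{\le i}\mid Z_i)$, so that $J_1=0$. For $i>1$, because $X_i$ uses fresh randomness,

$$
\begin{aligned}
J_i&=I(X_{<i};U_i\mid Z_i)+I(X_{<i};U_{<i}\mid Z_i,U_i)\\
&\le\kappa+I(X_{<i},Z_i,U_i;U_{<i}\mid Z_{i-1})=\kappa+J_{i-1}.
\end{aligned}
$$

The last step uses the formula for $Z_i$ and the independence of $U_i$. Thus $J_i\le(i-1)\kappa$.

Let $U=(U_1,\dots,U_n)$. The variable $Z_i$ is a function of $(X_{<i},U_{\le i})$, and $U_{>i}$ is independent of $(X_{\le i},U_{\le i})$. Therefore

$$
H(X_i\mid X_{<i},Z_i)=H(X_i\mid X_{<i},U),\qquad
H(X_i\mid X_{\mathcal E_i},Z_i)\le H(X_i\mid X_{\mathcal E_i},U)+J_i.
$$

So (7) is at most $\sum_iH(X_i\mid X_{\mathcal E_i},U)-H(X\mid U)+\binom n2\kappa\le D(\mathcal G)+\binom n2\kappa$. ∎

## 4 Examples

In this section every player has $A$ actions. Let $\omega$ and $\chi$ be the clique number and the chromatic number of the underlying undirected graph. An *$m$-fold $k$-coloring* gives each vertex $m$ out of $k$ colors, with disjoint sets on adjacent vertices.

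**Theorem 4.1 (Cliques and colorings).** *We have $A^{\omega-n}\le\alpha(\mathcal G)\le2^{-D(\mathcal G)}\le A^{\chi-n}$. If there is an $m$-fold $k$-coloring and $A$ is an $m$th power, then $2^{-D(\mathcal G)}\le A^{k/m-n}$.*

*Proof.* The players in a maximum clique $\mathcal N$ can sample from $\nu_{\mathcal N}$ by the chain rule, and this is a local rule. If the others play uniformly, then $Q^\nu(\mathbf a)=A^{\omega-n}\nu_{\mathcal N}(\mathbf a_{\mathcal N})\ge A^{\omega-n}\nu(\mathbf a)$.

For the upper bounds, give each color an independent uniform symbol from an alphabet of size $A^{1/m}$. Let $X_i$ list the symbols of the colors of $i$. Then $H(X_i\mid X_{\mathcal E_i})=\log A$ and $H(X)\le(k/m)\log A$. The case $m=1$ gives the bound involving $\chi$. ∎

Thus $\alpha(\mathcal G)=A^{\omega-n}$ for every perfect graph. For the seven-player graph in Figure 1 of Östman et al. (2023), the ratio is exactly $A^{-4}$. Without edges it is $A^{1-n}$, in agreement with Basilico et al. (2017). The coloring construction is the counterpart of the fractional clique-cover scheme in index coding.

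The simplest imperfect graphs are the odd cycles. For $m\ge2$, the *zigzag cycle* $\mathcal G_m$ has players $v_0,\dots,v_m,w_1,\dots,w_m$ and edges

$$
v_{j-1}\to w_j\leftarrow v_j\quad(j\in[m]),\qquad v_0\to v_m.
$$

**Theorem 4.2 (Cycles).** *For an acyclically oriented cycle on $n\ge4$ players, the optimal ratios are as follows.*

| Cycle | $\alpha(\mathcal G)$ | Public monitoring |
|---|---|---|
| Not a zigzag | $A^{2-n}$ | $A^{2-n}$ |
| Zigzag pentagon $\mathcal G_2$ | $A^{5/2-n}$ | $A^{5/2-n}$ |
| Zigzag $\mathcal G_m$, $m\ge3$ | between $A^{2-n}$ and $(m+1)A^{2-n}$ | $A^{2+1/m-n}$ |

*Entries with fractional exponents are achievable for every $A$, and are exact when $A$ is an $m$th power.*

*Proof.* The ratio $A^{2-n}$ is always achievable by Theorem 4.1.

*Cycles that are not zigzags.* Even cycles have $\chi=2$. Let $n$ be odd, and let $s$ be the number of sinks. Exactly $n-2s$ edges do not touch a sink. If there is only one such edge, the graph is a zigzag. Otherwise, deleting each sink and merging its two parents leaves a cycle of length $n-2s\ge3$.

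Color that cycle properly with three colors, and give each sink a color different from the common color of its parents. Represent the colors by $Y$, $Y'$ and $Y+Y'$, where $Y$ and $Y'$ are independent and uniform in $\mathbb Z_A$. Each $X_i$ is then uniform given its parents, and $H(X)\le2\log A$. Hence $2^{-D}\le A^{2-n}$.

*Zigzags with public monitoring.* This step parallels the computation of the broadcast rate for complements of odd cycles (Blasiak et al., 2013). Identify players with their coordinates of $X$, and put $\Sigma=\sum_iH(X_i\mid X_{\mathcal E_i})$. Since $H(v_0,v_m)\le H(v_0)+\sum_{j=1}^mH(v_j\mid v_{j-1})$,

$$
\Sigma=H(v_0,v_m)+\sum_{j=1}^{m-1}H(v_j)+\sum_{j=1}^mH(w_j\mid v_{j-1},v_j)
\le\sum_{j=1}^mH(v_{j-1},v_j,w_j)\le mH(X).
$$

Also $\Sigma\le n\log A$, so $D\le(1-1/m)\,n\log A=(n-2-1/m)\log A$. For the converse, give the $k$th vertex around the cycle the colors $km,\dots,km+m-1$ modulo $n$, and apply Theorem 4.1. This also gives the upper bound on $\alpha(\mathcal G_2)$.

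*The pentagon.* Write $(a,b,c,x,y)$ for the actions of $(v_0,v_1,v_2,w_1,w_2)$. Consider the local rule $P$ with factors

$$
\nu(a),\quad\nu(b),\quad\nu(c\mid a),\quad\nu(x\mid a,b),\quad\sum_{a'}\nu(a'\mid b)\,\nu(y\mid a',b,c).
$$

In the last factor, $w_2$ guesses the action of its unobserved ancestor $v_0$. At a point where $\nu$ is positive, keeping only the term $a'=a$ gives

$$
P^\nu(a,b,c,x,y)\ge\nu(a,b,x)\,\nu(a,b,c,y)\,\frac{\nu(a,c)}{\nu(a,b,c)}\ge\nu(a,b,c,x,y)^2.
$$

By the Cauchy–Schwarz inequality, $\sqrt{P_i^\nu/A}$ sums to at most one over the actions of $i$. Normalizing it gives a local rule with $Q^\nu\ge A^{-5/2}\sqrt{P^\nu}\ge A^{-5/2}\nu$.

*Longer zigzags.* We construct a random $\boldsymbol\nu$ with a heavy point that no player can locate. Let $m\ge3$ and $\mathcal B_j=\mathcal S_{w_j}$, so that

$$
\mathcal B_j=\{v_{j-1},v_j,w_j\}\quad(j<m),\qquad\mathcal B_m=\{v_{m-1},v_0,v_m,w_m\}.
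$$

Every $\mathcal S_i$ lies in some $\mathcal B_j$. Cyclically consecutive sets $\mathcal B_j$ share exactly one vertex, the shared vertices being $v_0,\dots,v_{m-1}$. All other pairs are disjoint. Each $\mathcal B_j$ induces a path. Let $C_j\subset\mathbb Z_A^{\mathcal B_j}$ be the subgroup of the $A^2$ vectors that are constant on each side of its bipartition.

Draw $X$ uniformly from $\mathbb Z_A^n$. Let $e_{\mathcal B}$ be the uniform distribution on $\{\mathbf a:\mathbf a_{\mathcal B}=X_{\mathcal B}\}$, and let $\lambda_j$ be uniform on $\{\mathbf a:\mathbf a_{\mathcal B_j}\in X_{\mathcal B_j}+C_j\}$. Define

$$
\sigma=e_{\mathcal V}-\sum_{j=1}^me_{\mathcal B_j}+\sum_{j=0}^{m-1}e_{\{v_j\}}-u,\qquad
\boldsymbol\nu=\frac{u+\sum_j\lambda_j+A^{-2}\sigma}{m+1}.
$$

The signed measure $\sigma$ has total mass zero, and $\lambda_j\ge A^{-2}e_{\mathcal B_j}$. Hence $\boldsymbol\nu$ is a distribution and $\boldsymbol\nu(X)\ge A^{-2}/(m+1)$.

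The marginal of $\sigma$ on each $\mathcal B_k$ vanishes. Indeed, $e_{\mathcal V}$ cancels $e_{\mathcal B_k}$, and the terms of the two neighboring sets cancel those of the two shared vertices. The remaining terms contribute $-(m-3)+(m-2)-1=0$ copies of the uniform distribution. For $j\ne k$, the marginal of $\lambda_j$ on $\mathcal B_k$ is uniform, because $|\mathcal B_j\cap\mathcal B_k|\le1$. So $\boldsymbol\nu_{\mathcal B_k}$ is a function of the coset $X_{\mathcal B_k}+C_k$.

Given that coset, $X_{\mathcal B_k}$ is uniform on it. If $\mathcal S_i\subseteq\mathcal B_k$, the parents of $i$ lie on the other side of the bipartition, so $X_i$ remains uniform given their actions. Every entropy in (6) therefore equals $\log A$, which yields $\alpha(\mathcal G_m)\le(m+1)A^{2-n}$. ∎

The ratio thus depends on the orientation: the zigzag pentagon beats every other pentagon by a factor $\sqrt A$. On the zigzag heptagon, public monitoring allows a ratio of $A^{-14/3}$, whereas the decentralized optimum is of order $A^{-5}$. There the players are able to produce the required correlation, but they cannot learn which one is required.

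Finally, we show that the gain over cliques can be any power of $A$. The graph is a variant of the triangle-free construction of Zykov (1949).

**Theorem 4.3 (Triangle-free graphs).** *For every $d$ there are a triangle-free DAG, on some number $n$ of players, and a constant $c>0$ such that $\alpha(\mathcal G)\ge cA^{d-n}$ for all $A$.*

*Proof.* A single player works for $d=1$. Suppose that a graph $\mathcal H$ on $k$ players works for $d$ with constant $c$. We construct a graph for $d+1/2$.

Take $N=\lceil k(2d+1)\rceil$ disjoint copies $\mathcal H_1,\dots,\mathcal H_N$. Add a player $h$ and, for each player $v$ of the copies, a new player $v'$ with $v\to v'\to h$. For every $j\in[N]$ and every set $\mathcal U$ consisting of one player from each of $\mathcal H_1,\dots,\mathcal H_{j-1}$, add a player $w_{\mathcal U}$ with parents $\mathcal U\cup\{h\}$. Each new vertex has an independent neighborhood, so there are no triangles. All players of the copies are ancestors of each $w_{\mathcal U}$.

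The players $v'$ and $h$ play uniformly. Every other player uses the equal mixture of the uniform distribution and a conditional distribution $P$. In $\mathcal H_j$, let $P$ be an optimal rule for $\mathcal H$ applied to $\nu_{\mathcal H_j}$. For $w=w_{\mathcal U}$ with $|\mathcal U|=j-1$, let

$$
P(a_w\mid\mathbf a_{\mathcal U})=\sum_{\mathbf b\in\mathcal A_{\mathcal H_j}}\nu(a_w\mid\mathbf a_{\mathcal U},\mathbf b)\prod_{v\in\mathcal H_j}\nu(b_v\mid\mathbf a_{\mathcal U}).\tag{8}
$$

This defines a local rule $Q$.

Fix $\nu$ and $\mathbf a$. If $\nu(\mathbf a)\le A^{-d-1/2}$, the uniform parts give $Q^\nu(\mathbf a)\ge(2A)^{-n}\ge2^{-n}A^{d+1/2-n}\nu(\mathbf a)$.

Otherwise, choose $v_j\in\mathcal H_j$ successively to minimize $p_j=\nu(a_{v_j}\mid a_{v_1},\dots,a_{v_{j-1}})$. Since $\prod_jp_j\ge\nu(\mathbf a)>A^{-d-1/2}$, some $j$ has $p_j\ge A^{-1/(2k)}$. Put $\mathcal U=\{v_1,\dots,v_{j-1}\}$ and $w=w_{\mathcal U}$. By the minimality of $p_j$, the term $\mathbf b=\mathbf a_{\mathcal H_j}$ of (8) is at least $A^{-1/2}\nu(a_w\mid\mathbf a_{\mathcal U},\mathbf a_{\mathcal H_j})$.

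Keep the part $P$ for $w$ and for the players of $\mathcal H_j$, and keep the uniform part for everyone else. Then

$$
Q^\nu(\mathbf a)\ge2^{-n}A^{-(n-k-1)}\cdot cA^{d-k}\,\nu(\mathbf a_{\mathcal H_j})\cdot A^{-1/2}\,\nu(a_w\mid\mathbf a_{\mathcal U},\mathbf a_{\mathcal H_j})
\ge2^{-n}c\,A^{d+1/2-n}\,\nu(\mathbf a).
$$

The new graph therefore works with the constant $2^{-n}\min\{c,1\}$. ∎

## 5 Conclusion

We have determined the fraction of the best joint action's reward that players on a DAG can guarantee under arbitrary adversarial bandit rewards. On perfect graphs, it is optimal to learn on one largest clique and let everyone else play uniformly. On other graphs, the players can improve on this by an arbitrary power of $A$.

The ratio is exact, but we do not claim that the additive term in Theorem 3.1 is optimal or that an optimal rule can be found efficiently. The lower bound needs an adaptive adversary and players who share no secret randomness. It would be interesting to find the best additive term at the optimal ratio, starting with the zigzag pentagon.
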